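# THE MINIMAX GEOMETRIC RATE OF TWO-MEASUREMENT SEARCH FOR TIME-VARYING STRONGLY CONVEX LOSSES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous perturbation stochastic approximation (SPSA) takes two loss measurements per iteration. In adaptive control the loss may change at every iteration while its minimizer stays fixed. Spall and Cristion proposed gradient smoothing as a step toward accelerating SPSA in that setting. This paper determines how much acceleration is possible when measurements are exact, the Hessians lie between $I$ and $\kappa I$, and each loss may depend on earlier measurement points. Let $p$ be the dimension and $q=(\kappa-1)/(\kappa+1)$. With independent perturbations and preassigned gains, smoothing gives no worst-case improvement: the best mean squared error after $k$ iterations is exactly $(1-(1-q^2)/p)^k$. A rule that discourages repeated perturbations improves this to $q^{2k/p}$, up to a factor subexponential in $k$. Our main result is that no algorithm has a better exponent as $p\to\infty$, provided that $\kappa$ stays away from 1 and $\kappa=o(p)$. In this regime, $p$ optimally used pairs of measurements are worth one step of steepest descent.

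*Key words and phrases:* Stochastic approximation, simultaneous perturbation, gradient smoothing, time-varying loss, minimax lower bound.

## 1. Introduction

### 1.1. Scope of paper

Spall and Cristion (1994), hereafter S&C, extend the SPSA algorithm of Spall (1992) in two ways. They allow a new loss $L_k$ at each iteration, noting that the losses may keep changing even when they share a minimizer. They also average the gradient estimates across iterations. They prove almost sure convergence, report numerical gains, and suggest that the averaging may lead to an accelerated algorithm.

We ask how far such acceleration can go for smooth, strongly convex losses measured without noise. There are four results:

1. A form of SPSA with dependent perturbations attains, per $p$ iterations, the classical Kantorovich factor $q$ of steepest descent.
2. For fixed $\kappa$ and $p\to\infty$, no algorithm does better against losses that may depend on earlier measurement points.
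3. With independent perturbations, no preassigned schedule of gains and smoothing weights improves on the worst-case error of unsmoothed SPSA.
4. When $\kappa\to\infty$ and $\kappa=o(p)$, unsmoothed SPSA is itself asymptotically optimal, including the constant. Quadratic losses with independent, identically distributed (i.i.d.) Hessians suffice to show this.

The lower bounds in results 2 and 4 cover all randomized algorithms, arbitrary measurement points, and every number of iterations.

### 1.2. Earlier work on rates

For one fixed loss, Nesterov and Spokoiny (2017) reach accuracy $\epsilon$ in $O(p\kappa\log(1/\epsilon))$ iterations by random search, and in $O(p\sqrt\kappa\log(1/\epsilon))$ with acceleration. Wu et al. (2026) prove a lower bound of order $p\sqrt\kappa$ over a range of $\kappa$. Their bound concerns deterministic algorithms and lacks the logarithm, so it does not determine a geometric rate. The two-measurement lower bounds of Duchi et al. (2015) concern problems in which the error decays polynomially.

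The closest work is that of Guillaume and Chhor (2026), who study two-measurement descent on random losses with a common minimizer. They prove geometric convergence, and a lower bound within a factor of 64 for that algorithm with constant gain. In contrast, our bounds apply to all algorithms and have the correct constant.

Two results for exact or stochastic gradients are also related. Guille-Escuret et al. (2022) prove that steepest descent is exactly optimal, for fewer than $p$ steps, on a class defined by one-point conditions. Kidambi et al. (2018) show that momentum with fixed parameters can fail to accelerate stochastic gradient descent.

The factor $1-(1-q^2)/p$ is familiar from uniformly random coordinate updates of a contraction; see Combettes and Pesquet (2019). Our first result closes the gap between that factor and the rate of the full iteration.

Section 2 reviews background material, and Section 3 gives the model and main theorem. Section 4 proves results 1 and 2. Section 5 proves results 3 and 4 through two quadratic models. Section 6 states what remains open.

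## 2. Background Material: Smoothed SPSA and Gaussian Conditioning

### 2.1. Smoothed SPSA

Starting from $\hat\theta_0=0$ and $G_0=0$, the algorithm of S&C is

$$\hat\theta_k=\hat\theta_{k-1}-a_kG_k,\qquad G_k=\rho_kG_{k-1}+(1-\rho_k)\hat g_k, \tag{2.1}$$

$$\hat g_{k\ell}=\frac{L_k(\hat\theta_{k-1}+c_k\Delta_k)-L_k(\hat\theta_{k-1}-c_k\Delta_k)}{2c_k\Delta_{k\ell}},\qquad \ell=1,\dots,p. \tag{2.2}$$

We call an implementation *standard* if two conditions hold. First, the sequences $a_k$, $c_k>0$ and $\rho_k\in[0,1]$ are nonrandom. Second, the $\Delta_{k\ell}$ are independent, bounded, symmetric about 0, and identically distributed at each $k$, with $E\Delta_{k\ell}^{-2}<\infty$. No decay conditions are imposed.

### 2.2. Two Gaussian facts

Norms are Euclidean for vectors and spectral for matrices.

**G.1.** Suppose that a Gaussian vector is observed through linear functionals, each chosen from the preceding observations. Its conditional law is then Gaussian, and is computed as though the realized functionals had been fixed in advance. For nondegenerate jointly Gaussian $(x,Y)$,

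$$\frac{\det\operatorname{Cov}(x)}{\det\operatorname{Cov}(x\mid Y)}=\frac{\det\operatorname{Cov}(Y)}{\det\operatorname{Cov}(Y\mid x)}.$$

**G.2.** Let $x,\xi$ be independent $N(0,\Gamma)$ vectors, with $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\le1/n$. For $0<\eta\le1$, each of the events $|\|x\|^2-1|>\eta$ and $|x^T\xi|>\eta$ has probability at most $2e^{-c\eta^2n}$, where $c>0$ is absolute. This is a case of the Hanson–Wright inequality (Rudelson and Vershynin (2013)).

## 3. Overview of the Minimax Problem

### 3.1. The model and the main result

Let $\kappa>1$. An *environment* produces losses on $\mathbb R^p$ subject to the following conditions.

**C.1.** Each $L_k$ is twice continuously differentiable, with $I\preceq\nabla^2L_k\preceq\kappa I$.

**C.2.** All the $L_k$ have the same minimizer $\theta^*$, and $\|\theta^*\|\le1$.

**C.3.** $L_k$ is determined by the measurement points of iterations $1,\dots,k-1$ and by random numbers independent of those of the algorithm.

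At iteration $k$, an *algorithm* chooses a point and receives the exact value of $L_k$ there. It then does the same at a second point. It may use random numbers, all earlier values, and knowledge of $\kappa$ and the horizon.

Let us comment on the conditions. C.1 and C.2 give a strongly convex version of the fixed-minimizer case in S&C. Unlike S&C, we impose no uniform bound on third derivatives. C.3 reflects closed-loop operation, in which earlier controls can affect the present loss. The loss is fixed before the present measurement points are drawn. Measuring it twice corresponds to the implementation in S&C that resets the system.

Define

$$R_k=\inf_{\text{algorithms}}\ \sup_{\text{environments}}E\|\hat\theta_k-\theta^*\|^2 .$$

Let $\underline r$ and $\overline r$ be the lower and upper limits of $-(p/k)\log R_k$ as $k\to\infty$. These are exponents per $p$ iterations, so larger values mean faster convergence. Put

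$$q=\frac{\kappa-1}{\kappa+1},\qquad \lambda=2\log\frac1q,\qquad S=e^\lambda-1=\frac{4\kappa}{(\kappa-1)^2}.$$

**Theorem.** *Under C.1–C.3:*

*(i) $\underline r\ge\lambda$ for every $p$ and $\kappa$.*

*(ii) $\overline r\le\lambda+Cp^{-1/8}$ for $p\ge p_0$. Here $C$ and $p_0$ depend only on $\kappa$ and are bounded on compact subsets of $(1,\infty)$.*

*(iii) $\overline r\le S(p+9\kappa)/(p-6)$ for every $\kappa$ and every $p\ge20$.*

*Consequently, if $p\to\infty$, $\kappa$ stays bounded away from 1, and $\kappa/p\to0$, then $\underline r/\lambda\to1$ and $\overline r/\lambda\to1$.*

Parts (i), (ii) and (iii) follow from Propositions 1, 2 and 4, respectively. For the last assertion, pass to a subsequence on which $\kappa$ converges or tends to infinity. Use (i) and (ii) in the first case. In the second, use (i), (iii) and $S/\lambda\to1$.

By Proposition 3, the best exponent for standard smoothed SPSA is $1-q^2$. The largest possible speed-up in high dimension is therefore $\lambda/(1-q^2)$:

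| $\kappa$ | Standard SPSA, $1-q^2$ | Optimal, $\lambda$ | Ratio |
|---|---|---|---|
| 2 | 0.889 | 2.197 | 2.47 |
| 10 | 0.331 | 0.401 | 1.21 |
| 100 | 0.0392 | 0.0400 | 1.02 |

### 3.2. Challenges in the lower bound

Since measurements are exact, all uncertainty must come from the losses, and each loss must have its minimum exactly at $\theta^*$. A sharp constant also requires that a pair of values reveal essentially one directional derivative, although it contains two real numbers.

We build losses that agree with a linear Gaussian model at every point the algorithm is likely to find. The noise in this model has the same shape as the current posterior covariance of the minimizer. Every direction then has the same signal-to-noise ratio, about $S$. An iteration can therefore shrink the determinant of the covariance only by a factor of about $1+S=q^{-2}$, however the points are chosen.

## 4. The Optimal Rate

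Subsection 4.1 gives the algorithm. Subsection 4.2 constructs a single difficult loss, and Subsection 4.3 uses it to prove the lower bound.

### 4.1. SPSA with self-repelling perturbations

We use two consequences of C.1 and C.2. The gradient $\nabla L_k(\theta)$ is an average Hessian times $\theta-\theta^*$, so

$$\Big\|\theta-\theta^*-\frac2{\kappa+1}\nabla L_k(\theta)\Big\|\le q\|\theta-\theta^*\|. \tag{4.1}$$

For a unit vector $u$ and $h>0$, Taylor's theorem gives

$$\frac2{\kappa+1}\Big|\frac{L_k(\theta+hu)-L_k(\theta-hu)}{2h}-u^T\nabla L_k(\theta)\Big|\le\frac{qh}2. \tag{4.2}$$

Fix an orthonormal basis $u_1,\dots,u_p$, and let $N_i$ count the uses of $u_i$ so far. Start at $\hat\theta_0=0$. At iteration $k$, draw $i$ with probability $q^{2N_i}/Z$, where $Z=\sum_jq^{2N_j}$. With $h=q^{N_i}/k^2$, set

$$\hat\theta_k=\hat\theta_{k-1}-\frac2{\kappa+1}\,\frac{L_k(\hat\theta_{k-1}+hu_i)-L_k(\hat\theta_{k-1}-hu_i)}{2h}\,u_i. \tag{4.3}$$

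If the vectors $\sqrt p\,u_i$ are the rows of a Hadamard matrix, this is (2.1)–(2.2) with $\pm1$ perturbations, $\rho_k=0$ and $a_k=2/(p(\kappa+1))$. Bhatnagar et al. (2003) use such rows in a deterministic order. Exponential penalties on visit counts occur in the self-avoiding walk of Amit, Parisi and Peliti (1983). The changing norm in the proof below is in the spirit of space dilation (Shor (1985)).

**Proposition 1.** *Under C.1–C.3, algorithm (4.3) satisfies, for all integers $k\ge1$ and $d\ge0$,*

$$E\|\hat\theta_k-\theta^*\|^2\le4q^{2k/p-2d}+4^kp^2k\,q^{d^2}. \tag{4.4}$$

*If the reported estimate is projected onto the unit ball, $4^k$ may be replaced by 4. For fixed $p$ and $\kappa$, the error is thus at most $q^{2k/p}e^{O(\sqrt k)}$.*

**Proof.** Let $x_i$ be the coordinates of the current error in the chosen basis. Let $V_k$ be the value of $\sum_iq^{-2N_i}x_i^2$ after $k$ iterations.

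Condition on the past and on $L_k$. Suppose first that (4.3) used the exact directional derivative. Selecting $i$ would then increase $N_i$ by one and replace $x_i$ by $y_i$, where $\|y\|\le q\|x\|$ by (4.1). The expected change in $V$ would be

$$\sum_i\frac{q^{2N_i}}Z\,q^{-2N_i}(q^{-2}y_i^2-x_i^2)=\frac{q^{-2}\|y\|^2-\|x\|^2}Z\le0.$$

By (4.2), using the difference quotient changes $V_k^{1/2}$ by at most $q^{-N_i-1}qh/2=1/(2k^2)$. Minkowski's inequality gives $(EV_k)^{1/2}\le1+\pi^2/12<2$.

Next we show that the counts stay close together. Fix $i\ne j$, and put

$$D=|N_i-N_j|,\qquad f(d)=\sum_{l=0}^{d-1}q^{-l(l+1)}.$$

When $D=d\ge1$, an increase in $D$ is $q^{2d}$ times as likely as a decrease. Also $f(d+1)-f(d)=q^{-2d}(f(d)-f(d-1))$. Hence $f(D)$ has zero drift when $D\ge1$, and drift at most 1 when $D=0$. After $k$ iterations $Ef(D)\le k$, so $P(D>d)\le kq^{d^2}$.

Except with probability $p^2kq^{d^2}$, therefore, every count is at least $k/p-d$. In that case the squared error is at most $q^{2k/p-2d}V_k$. On every path, one iteration changes the error norm from $t$ to at most $\sqrt2\,t+1/2$, so the squared error is at most $4^k$. After projection it is at most 4, and projection never increases it. This proves (4.4) and its variant. The last assertion follows by taking $d$ to be a large multiple of $\sqrt k$. ∎

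### 4.2. A loss that conceals its minimizer

Here and in Subsection 4.3, constants in $O(\cdot)$ depend only on $\kappa$ and are bounded on compact subsets of $(1,\infty)$. The use of functions that are flat near the orthogonal complement of hidden random directions follows Woodworth and Srebro (2016). A local affine correction, as in the last step below, is also used by Guille-Escuret et al. (2022).

For $1\le\kappa_1<\kappa_2\le\kappa$, put

$$m=\frac{2\kappa_1\kappa_2}{\kappa_1+\kappa_2},\qquad s=\sqrt{\kappa_1\kappa_2-m^2},\qquad q_1=\frac{\kappa_2-\kappa_1}{\kappa_2+\kappa_1}.$$

Then $s^2/(m^2+s^2)=q_1^2$. Given $\eta>0$, vectors $x,\xi$ and a scalar $\beta$, define

$$M(v)=\frac m2(1+\|v\|^2)+\beta-(mx+s\xi)^T\phi(v),\qquad \phi(v)=\frac v{\sqrt{1+\eta^2\|v\|^2}}, \tag{4.5}$$

$$\mathcal K=\{v:\ |x^Tv|\le\eta\|v\|,\ |\xi^Tv|\le\eta\|v\|\}.$$

Note that $M(v)$ is affine in $(x,\xi,\beta)$ and that $\|\phi\|\le1/\eta$.

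**Lemma.** *There are $K,\eta_0>0$, depending only on an upper bound for $\kappa$, with the following property. Suppose that $\eta\le\eta_0$, that $\|x^*-x\|\le\eta$, and that*

$$\max\big\{|\|x\|-1|,\ |\|\xi\|-1|,\ |x^T\xi|,\ |\beta|\big\}\le\eta. \tag{4.6}$$

*Then $\|v-x^*\|>1/2$ for all $v\in\mathcal K$. Further, there is a smooth $F$ with $F=M$ on $\mathcal K$, $F(x^*)=0$, $\nabla F(x^*)=0$, and*

$$(\kappa_1-K\eta)I\preceq\nabla^2F\preceq(\kappa_2+K\eta)I.$$

**Proof.** If $\|v-x^*\|\le1/2$ and $\eta$ is small, then $\|v\|\le2$ and $x^Tv\ge1/4$. Such a $v$ is not in $\mathcal K$, which proves the first claim.

Gram–Schmidt gives orthonormal vectors $e_1=x+O(\eta)$ and $e_2=\xi+O(\eta)$ spanning the plane of $x$ and $\xi$. In this basis, let

$$A=\begin{pmatrix}m&s\\s&\kappa_1+\kappa_2-m\end{pmatrix}.$$

Its trace is $\kappa_1+\kappa_2$ and its determinant is $\kappa_1\kappa_2$. It therefore has orthonormal eigenvectors $w_i$ with eigenvalues $\kappa_i$. Choose their signs so that $w_i^Te_1\ge0$.

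Take a smooth $\omega$ that vanishes on $(-\infty,0]$, with $0\le\omega''\le1$ everywhere and $\omega''=1$ on $[\eta,\infty)$. Then

$$0\le\omega'(t)\le t_+,\qquad |\omega'(t)-t_+|\le\eta,\qquad |\omega(t)-t_+^2/2|\le\eta t_+ .$$

Set

$$t_i(v)=w_i^Tv-2\eta\sqrt{1+\|v\|^2},\qquad F_0=M+\sum_{i=1}^2(\kappa_i-m)\,\omega(t_i).$$

The Gram matrix of $x,\xi$ has least eigenvalue at least $1/2$. Hence the projection of any $v\in\mathcal K$ onto their plane has norm at most $2\eta\|v\|$. Thus $t_i\le0$ and $F_0=M$ on $\mathcal K$.

We now bound the Hessian. Direct differentiation gives $\|\nabla^2(g^T\phi)\|\le6\eta\|g\|$ for every vector $g$. We also have

$$\nabla t_i=w_i+O(\eta),\qquad \|\nabla^2t_i\|\le\frac{2\eta}{\sqrt{1+\|v\|^2}},\qquad 0\le\omega'(t_i)\le\|v\|.$$

Uniformly in $v$, it follows that

$$\nabla^2F_0=mI+\sum_i(\kappa_i-m)\,\omega''(t_i)\,w_iw_i^T+O(\eta).$$

The main term has all its eigenvalues in $[\kappa_1,\kappa_2]$.

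At $x^*$ we have $M=O(\eta)$, $\nabla M=-se_2+O(\eta)$ and $(t_i)_+=w_i^Te_1+O(\eta)$. Since $(A-mI)e_1=se_2$,

$$\nabla F_0(x^*)=-se_2+(A-mI)e_1+O(\eta)=O(\eta),$$

$$F_0(x^*)=\tfrac12e_1^T(A-mI)e_1+O(\eta)=O(\eta).$$

Finally, fix a smooth $\psi$ on $[0,\infty)$ that equals 1 near 0 and vanishes on $[1/2,\infty)$. Let

$$F(v)=F_0(v)-\psi(\|v-x^*\|)\big[F_0(x^*)+\nabla F_0(x^*)^T(v-x^*)\big].$$

The correction vanishes on $\mathcal K$, has Hessian $O(\eta)$, and makes the value and gradient at $x^*$ zero. ∎

From now on take $\kappa_1=1+K\eta$ and $\kappa_2=\kappa-K\eta$. Then $F$ satisfies C.1, and $q_1=q+O(\eta)$.

### 4.3. The lower bound for all algorithms

**Proposition 2.** *There are $C$ and $p_0$, depending only on $\kappa$ and bounded on compact subsets of $(1,\infty)$, such that the following holds for $p\ge p_0$. For every $k$ there is an environment satisfying C.1–C.3, with a random minimizer, in which every algorithm has*

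$$\|\hat\theta_k-\theta^*\|^2\ge\frac1{64}\exp\{-(\lambda+Cp^{-1/8})k/p\} \tag{4.7}$$

*with probability at least $(1-e^{-p^{1/5}})^{k+1}$. All the losses are smooth and have minimum value zero.*

**Proof.** Put

$$\eta=p^{-1/8},\qquad n=\lceil p^{7/8}\rceil,\qquad T=p^2,$$

$$\Lambda=2\log(1/q_1)+\kappa^2\eta,\qquad \gamma=\frac{\Lambda}{p-n+1},\qquad \varepsilon=\frac\eta4e^{-\gamma T/2}.$$

Then $p\gamma=\lambda+O(\eta)$. Append an iteration $k+1$ in which the algorithm measures twice at $\hat\theta_k$. We first run the algorithm in a Gaussian model, and then realize that run with admissible losses.

*The Gaussian run.* Divide iterations $1,\dots,k+1$ into stages $j=0,\dots,J$ of length $T$, where $J=\lfloor k/T\rfloor$. The last stage may be shorter. Draw independent vectors $\zeta_j\sim N(0,I/p)$, and set

$$z_{-1}=0,\qquad z_j=z_{j-1}+\varepsilon^j\zeta_j/4.$$

The unknown in stage $j$ is $z_j$. Nesting of this kind goes back to Nemirovski and Yudin (1983).

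At the start of an iteration, let $\mathcal G$ be generated by the algorithm's random numbers, all variables of earlier stages, and the observations made so far in the present stage. We maintain the following property: given $\mathcal G$, the vector $z_j$ is $N(\mu,\Sigma)$, where $\Sigma\succ0$ and its $n$ largest eigenvalues are equal. At the start of the stage this holds with $\mu=z_{j-1}$ and $\Sigma=\varepsilon^{2j}I/(16p)$.

Let

$$\sigma^2=\operatorname{tr}\Sigma,\qquad \Gamma=\Sigma/\sigma^2,\qquad x=(z_j-\mu)/\sigma .$$

Thus $x\sim N(0,\Gamma)$ given $\mathcal G$, with $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\le1/n$. Draw fresh independent variables $\xi\sim N(0,\Gamma)$ and $\beta\sim N(0,\eta^4)$. Write the two measurement points as $\mu+\sigma v_1$ and $\mu+\sigma v_2$, and answer them by $\sigma^2M(v_1)$ and $\sigma^2M(v_2)$.

By G.1, the new conditional law of $z_j$ is Gaussian, with a covariance $\Sigma'\preceq\Sigma$. Let its eigenvalues be $\nu_1\ge\dots\ge\nu_p$. For each $\nu_i>\nu_n$, make an auxiliary observation of $z_j$ along the corresponding eigenvector, with independent Gaussian noise of variance $(1/\nu_n-1/\nu_i)^{-1}$. These observations enter $\mathcal G$ but are not shown to the algorithm. They lower $\nu_1,\dots,\nu_{n-1}$ to $\nu_n$, which restores the required property.

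*The covariance shrinks slowly.* Put $g=mx+s\xi$. Given $\mathcal G$, the two answers are equivalent to

$$Y_1=\beta-g^T\phi(v_1),\qquad Y_0=g^T\big(\phi(v_1)-\phi(v_2)\big).$$

By G.1 we may compute $\Sigma'$ with $v_1,v_2$ held fixed. If $\phi(v_1)=\phi(v_2)$, omit $Y_0$. Otherwise, because $x$ and $\xi$ have the same covariance,

$$\frac{\operatorname{Var}(Y_0)}{\operatorname{Var}(Y_0\mid x)}=\frac{m^2+s^2}{s^2}=q_1^{-2}.$$

In either case,

$$\frac{\operatorname{Var}(Y_1\mid Y_0)}{\operatorname{Var}(Y_1\mid Y_0,x)}\le\frac{\eta^4+\kappa^2\eta^{-2}/n}{\eta^4}\le1+\kappa^2\eta.$$

The determinant identity in G.1 now gives $\det\Sigma'\ge e^{-\Lambda}\det\Sigma$.

Consider the product of the $p-n+1$ smallest eigenvalues. No ordered eigenvalue increases from $\Sigma$ to $\Sigma'$, so this product is multiplied by at least $e^{-\Lambda}$. The auxiliary observations leave it unchanged. The average of all the eigenvalues is at least the geometric mean of these smallest ones. Hence, after $i$ iterations of stage $j$,

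$$\sigma^2\ge\varepsilon^{2j}e^{-\gamma i}/16. \tag{4.8}$$

*The measurement points stay in $\mathcal K$.* Call an iteration *good* if (4.6) holds and $v_1,v_2\in\mathcal K$. Condition on $\mathcal G$. By G.2 and the Gaussian tail bound for $\beta$, (4.6) fails with probability at most $6e^{-c\eta^2n}+2e^{-1/(2\eta^2)}$.

The point $v_1$ is fixed, and $v_2$ is a function of the standard normal variable $X=Y_1/\sqrt{\operatorname{Var}Y_1}$. Write $x=bX+x'$, where $x'$ is Gaussian and independent of $X$. Since $bb^T+\operatorname{Cov}(x')=\Gamma$, both $\|b\|^2$ and $\|\operatorname{Cov}(x')\|$ are at most $1/n$. Treating the two terms separately gives

$$P(|x^Tv_i|>\eta\|v_i\|)\le4e^{-\eta^2n/8},\qquad i=1,2.$$

The same argument applies to $\xi$.

Now $\eta^2n\ge p^{5/8}$ and $\eta^{-2}=p^{1/4}$. For large $p$, a union bound shows that all iterations of a stage are good with probability at least $1-e^{-p^{1/5}}$, conditionally on the earlier stages. Let $\mathcal E$ be the event that all $k+1$ iterations are good. Since $J\le k$,

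$$P(\mathcal E)\ge(1-e^{-p^{1/5}})^{k+1}.$$

*The environment.* Put $\theta^*=z_J$ if $\|z_J\|\le1$, and $\theta^*=0$ otherwise. The environment updates $(\mu,\Sigma)$ as above, using the algorithm's past measurement points and the values of $M$ there. At each iteration it sets $x^*=(\theta^*-\mu)/\sigma$. If the hypotheses of the Lemma hold, it uses the loss

$$\theta\mapsto\sigma^2F\big((\theta-\mu)/\sigma\big).$$

Otherwise it uses $\|\theta-\theta^*\|^2/2$. This choice does not involve the present measurement points, so C.1–C.3 hold on every path.

Suppose that $\mathcal E$ occurs in the Gaussian run. The first vector $x$ of stage $j$ is $\zeta_j$, so $\|\zeta_j\|\le2$ for every $j$. Since $\varepsilon\le1/2$, we obtain $\|z_J\|\le1$ and $\|z_J-z_j\|\le\varepsilon^{j+1}$. By (4.8), $\varepsilon^{j+1}\le\eta\sigma$ throughout stage $j$. Thus $\|x^*-x\|\le\eta$, and the Lemma applies at every iteration.

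Because $F=M$ on $\mathcal K$, induction shows that the actual run coincides with the Gaussian run on $\mathcal E$. At iteration $k+1$, the first claim of the Lemma and (4.8) give

$$\|\hat\theta_k-\theta^*\|^2\ge\frac{\sigma^2}4\ge\frac1{64}\Big(\frac\eta4\Big)^{2J}e^{-\gamma k}.$$

Since $J\le k/p^2$ and $p^{-1}\log(4/\eta)=O(\eta)$, this proves (4.7). ∎

Part (ii) of the Theorem follows by taking expectations and conditioning on $\theta^*$. The probability factor adds only $O(pe^{-p^{1/5}})$ to the exponent. Note also that (4.7) holds with probability tending to one whenever $k=o(e^{p^{1/5}})$. Over that range, the bound describes typical runs.

## 5. Studies of Two Quadratic Models

In both models of this section, the losses are drawn independently of the measurement points. The first model settles the worst-case value of smoothing. The second gives a bound for all algorithms that becomes sharp when $\kappa$ is large.

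### 5.1. Random scalar curvature model

**Proposition 3.** *For every $p$, $\kappa$ and $k$, the infimum over standard implementations of (2.1)–(2.2) of the worst-case mean squared error under C.1–C.3 is*

$$\Big(1-\frac{1-q^2}p\Big)^k. \tag{5.1}$$

*It is approached with Bernoulli $\pm1$ perturbations, $\rho_j=0$, $a_j=2/(p(\kappa+1))$ and sufficiently small $c_j$.*

**Proof.** Write $x_j=\hat\theta_j-\theta^*$. For Bernoulli $\Delta$ and fixed $x,g$,

$$E\|x-a\Delta\Delta^Tg\|^2=(1-p^{-1})\|x\|^2+p^{-1}\|x-pag\|^2.$$

With the stated gain, (4.1) gives the bound (5.1) for exact directional derivatives. By (4.2) and Minkowski's inequality, difference quotients add at most $\frac12q\sqrt p\sum_{j\le k}c_j$ to the root mean squared error. This proves the upper bound.

For the lower bound, take $\|\theta^*\|=1$ and $L_j(\theta)=h_j\|\theta-\theta^*\|^2/2$. The $h_j$ are i.i.d., equal to $\kappa$ with probability $1/(\kappa+1)$ and to 1 otherwise. Then

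$$\bar h=Eh_j=\frac{2\kappa}{\kappa+1},\qquad Eh_j^2=\kappa,\qquad \frac{\bar h^2}\kappa=1-q^2.$$

Given the past, $\hat g_j$ has mean $\bar hx_{j-1}$. Its conditional mean squared norm is

$$\kappa\big[1+(p-1)E\Delta_{j1}^2\,E\Delta_{j1}^{-2}\big]\|x_{j-1}\|^2\ge\kappa p\|x_{j-1}\|^2.$$

Put $d_0=x_0$ and $d_j=x_{j-1}-\hat g_j/\bar h$. These vectors are orthogonal in mean square. With $W_j=E\|x_j\|^2$ and $b=p/(1-q^2)-1>0$, we have $E\|d_j\|^2\ge bW_{j-1}$ for $j\ge1$.

By (2.1), $x_k-x_0$ is a nonrandom linear combination of the vectors $x_{j-1}-d_j$, $j\le k$. Induction gives $x_k=\sum_{j=0}^k\alpha_jd_j$, with nonrandom coefficients that sum to one. Thus $W_k=\sum_j\alpha_j^2E\|d_j\|^2$, which is positive by induction. The Cauchy–Schwarz inequality yields

$$\frac1{W_k}\le\sum_{j=0}^k\frac1{E\|d_j\|^2}\le1+\frac1b\sum_{j=0}^{k-1}\frac1{W_j}.$$

Hence $1/W_k\le(1+1/b)^k$, which is the bound (5.1). ∎

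The same proof covers any preassigned scalar weighting of past gradient estimates. Since this is a worst-case statement, it is consistent with the gains that S&C observe on particular systems.

### 5.2. Random projection model

Let $P_j$ be i.i.d. orthogonal projections onto uniformly random subspaces of dimension $\ell=\lceil p/(\kappa+1)\rceil+2$. Put $H_j=I+(\kappa-1)P_j$ and

$$L_j(\theta)=b_j+Q_j(\theta),\qquad Q_j(\theta)=\tfrac12(\theta-\theta^*)^TH_j(\theta-\theta^*). \tag{5.2}$$

The unknown minimum values $b_j\sim N(0,\tau_j^2)$ are drawn independently.

**Proposition 4.** *Let $p\ge20$ and $\kappa>1$. For every algorithm and every $k$, there are nonrandom $\tau_1,\dots,\tau_k$ and a point $\theta^*$ in the unit ball such that, in model (5.2),*

$$E\|\hat\theta_k-\theta^*\|^2\ge\frac13e^{-Ak},\qquad A=\frac{S(1+9\kappa/p)}{p-6}.$$

**Proof.** We use the van Trees method (see Gill and Levit (1995)). Hardy's inequality will bound the information in each new measurement by the information already acquired. Give $\theta^*$ the density $\pi(\theta)\propto(1-\|\theta\|^2)_+^2$. We may assume that $\hat\theta_k$ lies in the unit ball.

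*Reduction to differences.* Let $\theta',\theta''$ be the two points of iteration $j$. Consider a modified run in which the answers are $b_j$ and $b_j+Q_j(\theta'')-Q_j(\theta')$. Given the past, $\theta^*$, $H_j$ and $\theta'$, the laws of the true and modified first answers differ in total variation by at most $\min\{1,Q_j(\theta')/\tau_j\}$. If the first answers agree, so do the second.

In the modified run, the law of $Q_j(\theta')$ depends only on $\tau_1,\dots,\tau_{j-1}$. By choosing the $\tau_j$ successively, we can therefore couple the runs to agree with probability arbitrarily close to one. The squared error is at most 4, so it suffices to prove the bound for the modified run with $5/12$ in place of $1/3$.

In that run, the $b_j$ act only as additional random numbers for the algorithm. Let $z$ be the midpoint of $\theta',\theta''$, and $u$ a unit vector along their difference (any fixed unit vector if they coincide). The difference of the values is determined by $Y_j=u^TH_j(z-\theta^*)$. We reveal $Y_j$ and also $B_j=u^TP_ju$.

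The variable $B_j$ is $\operatorname{Beta}(\ell/2,(p-\ell)/2)$ and is independent of $\theta^*$ and the past. Given $B_j$, the vector $P_ju-B_ju$ is uniform on the sphere of radius $\sqrt{B_j(1-B_j)}$ in $u^\perp$. Let $x=\theta^*-z$, and let $x_\perp$ be its projection onto $u^\perp$. Then

$$Y_j=-\big(1+(\kappa-1)B_j\big)u^Tx+(\kappa-1)\sqrt{B_j(1-B_j)}\,\|x_\perp\|\,w, \tag{5.3}$$

where $w$ is independent of $B_j$, $\theta^*$ and the past, with density $\chi(w)\propto(1-w^2)_+^{(p-4)/2}$.

*Information in one measurement.* Beta integrals give the location and scale informations of $\chi$:

$$E\Big(\frac{\chi'}\chi\Big)^2=\frac{(p-3)(p-4)}{p-6},\qquad E\Big(1+\frac{w\chi'}\chi\Big)^2=\frac{2(p-3)}{p-6}.$$

They also give

$$E\frac{(1+(\kappa-1)B_j)^2}{B_j(1-B_j)}=\frac{p-\ell}{\ell-2}+2\kappa+\frac{\kappa^2\ell}{p-\ell-2}\le3\kappa+\frac{\kappa(p+6\kappa)}{p-10}\le4\kappa\Big(1+\frac{8\kappa}p\Big).$$

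Let $f_j$ be the joint density of $(\theta^*,Y_1,\dots,Y_j)$, given the algorithm's random numbers and the $B_i$. Put $U_j=\nabla_\theta\log f_j$ and $\mathcal I_j=E\|U_j\|^2$. A beta integral gives $\mathcal I_0=2p(p+4)$.

The increment $U_j-U_{j-1}$ is the score of (5.3), so it has conditional mean zero. In (5.3), the gradient of the location is parallel to $u$. The gradient of the logarithm of the scale is $x_\perp/\|x_\perp\|^2$, which is orthogonal to $u$. Therefore

$$\mathcal I_j\le\mathcal I_{j-1}+\frac{p-3}{p-6}\Big[(p-4)S\Big(1+\frac{8\kappa}p\Big)+2\Big]E\|x_\perp\|^{-2}. \tag{5.4}$$

*Closing the recursion.* For fixed data, $f_j$ is compactly supported in $\theta$ and continuously differentiable off finitely many lines. Almost every line parallel to a coordinate axis misses these. If $\mathcal I_j<\infty$, Fubini's theorem and integration by parts give

$$E\operatorname{div}_\theta\Psi=-E\,U_j^T\Psi. \tag{5.5}$$

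This holds for every data-dependent vector field $\Psi$ that is smooth in $\theta$ and uniformly bounded, together with its first derivatives, on the unit ball.

Assume that $\mathcal I_{j-1}<\infty$. Apply (5.5) at time $j-1$ to $\Psi=x_\perp/(\|x_\perp\|^2+\delta)$, where $\delta>0$. This field satisfies

$$\operatorname{div}\Psi\ge\frac{p-3}{\|x_\perp\|^2+\delta},\qquad \|\Psi\|^2\le\frac1{\|x_\perp\|^2+\delta}.$$

Using Cauchy–Schwarz and letting $\delta\downarrow0$, we obtain Hardy's inequality

$$E\|x_\perp\|^{-2}\le\mathcal I_{j-1}/(p-3)^2.$$

Substitute this into (5.4). Since $S\kappa\ge4$, we have $2/(p-3)\le S\kappa/p$. It follows that $\mathcal I_j\le(1+A)\mathcal I_{j-1}$, and in particular that $\mathcal I_j$ is finite.

Finally, (5.5) with $\Psi=\theta-\hat\theta_k$ gives

$$E\|\hat\theta_k-\theta^*\|^2\ge\frac{p^2}{\mathcal I_k}\ge\frac p{2(p+4)}e^{-Ak}\ge\frac5{12}e^{-Ak}.$$

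By the reduction, the true run has Bayes risk at least $e^{-Ak}/3$. Some fixed $\theta^*$ has at least this risk. ∎

Suppose that $\kappa\to\infty$ and $\kappa=o(p)$. Then both $pA$ and $1-q^2$ are asymptotic to $4/\kappa$. By Propositions 3 and 4, as $\epsilon\to0$ as well, a worst-case mean squared error of $\epsilon$ requires

$$(1+o(1))\,\frac{p\kappa}4\log\frac1\epsilon$$

iterations, and unsmoothed SPSA achieves this. The $p\sqrt\kappa$ rate available for a fixed loss is thus lost when the Hessian is redrawn at each iteration.

## 6. Concluding Remarks

Under C.1–C.3, with $p\to\infty$, $\kappa=o(p)$ and $\kappa$ bounded away from 1, the best exponent for two-measurement search is asymptotically $2\log((\kappa+1)/(\kappa-1))$ per $p$ iterations. Preassigned gradient smoothing recovers none of the gap between ordinary SPSA and this limit. Keeping count of the perturbations already used recovers all of it.

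Three questions remain open. First, the losses in Proposition 2 depend on past measurement points and are not quadratic, and their third derivatives are not bounded uniformly in the horizon. For quadratic losses, or for losses chosen in advance, our results at fixed $\kappa$ place the limiting exponent only between $\lambda=\log(1+S)$ and $S$. Second, we have not determined the exact exponent for fixed $p$, or for $\kappa$ of order $p$ or larger. Third, the lower bounds remain valid when independent measurement noise is added, since an algorithm could add such noise itself. We make no claim that they are sharp in that case.
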